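\documentclass[12pt,leqno,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,titlesec}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\titleformat{\section}[block]{\centering\large\bfseries}{\thesection.}{0.08in}{}
\titleformat{\subsection}[runin]{\bfseries}{\thesubsection.}{0.04in}{}[.]
\setlist[enumerate]{label=\textup{(\alph*)},itemsep=2pt}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\GG}{\mathbb G}
\newcommand{\DD}{\mathbb D}
\newcommand{\Oq}{\mathrm O(q)}
\newcommand{\so}{\mathfrak{so}(q)}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
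\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\bV}{\overline{\mathcal V}}
\newcommand{\bA}{\overline A}
\newcommand{\bO}{\mathbf O}
\newcommand{\pmin}{\psi_{\min}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\Large\bfseries Exact Minimax Recovery Probabilities for Eigenvector
Alignment in HDLSS Spiked Covariance Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Xi$ be the matrix of inner products between the $q\ge2$ leading sample
and population eigenvectors of a spiked covariance model with $n$ observations
and diverging dimension. Gurdogan and Shkolnik bounded the worst-model
probability of recovering $\Xi$ to relative accuracy $\epsilon$. Their bound
tends to zero, but never faster than $\epsilon$. We determine the optimal
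probability. Up to column signs, for every score distribution and every
$\epsilon$, it equals a conditional concentration function $v(\epsilon)$ of the
scores. For every score density, $\epsilon^{-q(q-1)/2}v(\epsilon)$ converges to
an explicit integral. The same limit holds with signs when the sign convention
is stable in the dimension. For independent, sufficiently smooth scores the
integral is finite, and $v(\epsilon)$ has order
$\min\{1,\sqrt n\,\epsilon\}^{q(q-1)/2}$ uniformly in $n$. For Gaussian scores,
a product over pairs of spikes gives $v(\epsilon)$ up to constants depending
only on $q$, for all sample sizes, spike strengths, noise levels and
tolerances.
\end{abstract}

\section{Introduction}

Principal components are often computed from a few observations of very many
variables. The high-dimensional, low-sample-size (HDLSS) regime describes this
situation by fixing the sample size $n$ and letting the dimension $p$ diverge
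\citep{hall2005,jung2009}. When $q$ population eigenvalues are proportional to
$p$, the sample eigenvectors settle at random, nontrivial angles from their
targets \citep{jung2012}. One would like to read these angles from the data.

Write $\cH$ and $\cB$ for the $p\times q$ matrices of leading sample and
population eigenvectors. All the angles are contained in the alignment matrix
\[
  \Xi=\cH^\top\cB .
\]
\citet{gs2026}, continuing \citet{gs2024}, showed that the sample spectrum
determines $\Xi\Xi^\top$ asymptotically, and that $\Xi$ itself cannot be
recovered reliably when $q\ge2$. They consider a family of models indexed by
$O\in\Oq$, in which the eigenframe turns inside a known signal subspace. Their
main theorem assumes that the $n\times q$ score matrix $M$ has a positive
continuous density. For $0<\epsilon<1/\sqrt2$ it supplies a finite set
$\GG_\epsilon$ of planar rotations such that all estimators $(f_p)$ obey
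\begin{equation}\label{eq:GS}
  \inf_{O\in\GG_\epsilon}\PP\Bigl(\limsup_{p\to\infty}
  \|\Xi_{p,O}-f_p(Y_{p,O})\|\le\epsilon\pmin\Bigr)\le u(\epsilon).
\end{equation}
Here $Y_{p,O}$ is the data matrix, $\pmin$ is the limiting least singular value
of $\Xi_{p,O}$, and $u(\epsilon)$ is a variational quantity that tends to zero
with $\epsilon$. That theorem gives no rate and no matching estimator, and its
authors note that the argument does not cover growing $n$.

Two other works are close to this question. \citet{bernstein2026} split the
error of a principal component into an estimable part outside the signal
subspace and a rotation inside it. They show that the rotation is not
estimable when the factor law is unspecified. \citet{wahl2022} uses group
invariance to bound from below the mean squared error of eigenprojection
estimators for Gaussian data with known spectrum. Neither work computes a
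recovery probability for the random target $\Xi$.

We replace the bound \eqref{eq:GS} by an identity. Put
$T=(MM^\top+\delta^2I_n)^{-1/2}M$, where $\delta^2$ is the noise variance, and
let $\rho$ be the operator norm distance minimized over column signs.
Theorem~\ref{thm:exact} shows that the minimax recovery probability over $\Oq$,
with error measured by $\rho$, is
\begin{equation}\label{eq:v}
  v(\epsilon):=\sup_{a\ \mathrm{Borel}}
  \PP\bigl(\rho(T,a(MM^\top))\le\epsilon\pmin\bigr).
\end{equation}
No density is needed. When there is one, finite subsets of $\Oq$ approach this
value, and Theorem~\ref{thm:rate} gives
\[
  \lim_{\epsilon\downarrow0}\epsilon^{-d}v(\epsilon)=\kappa,
  \qquad d:=q(q-1)/2,
\]
for an explicit $\kappa\in(0,\infty]$. Under the assumptions of \eqref{eq:GS}
we have $v(\epsilon)\le u(\epsilon)$ and $u(\epsilon)>2\epsilon/\pi$. So
whenever $\kappa$ is finite, as it is for Gaussian scores, the exponent of
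$\epsilon$ improves from at most $1$ to $d$, and neither the new exponent nor
its constant can be improved.

We then determine the role of the sample size. Theorem~\ref{thm:iid} shows that
$v(\epsilon)$ has order $\min\{1,\sqrt n\,\epsilon\}^d$ for independent smooth
scores. Its upper bound has a version for every finite $n$ and $p$, which covers
arbitrary growth of $n$ with $p$. For Gaussian scores, Theorem~\ref{thm:gauss}
also identifies the dependence on the spike strengths and on the noise level.

Several tools are borrowed. The substitution that makes different models
produce the same data, and the disjointness argument for finite families, come
from \citet{gs2026}. The use of Haar measure as a least favorable prior is the
Hunt--Stein principle; see \citet{kiefer1957} and \citet{eaton1989}. Bounding a
success probability by a small-ball probability times an integrated maximal
likelihood is the maximal leakage method
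\citep{issa2020,esposito2024,esposito2026}; for related bounds with localized
priors see \citet{chen2016}. That integral is due to \citet{shtarkov1987}, and
its growth like $n^{d/2}$ in regular $d$-parameter models is familiar from
\citet{rissanen1996}. Our contribution is the solution of the alignment
problem: its exact value, its sharp constant, and the uniform two-sided bounds.

Section~\ref{sec:main} sets up the model and states the results. The theorems
are proved in the appendix.

\section{Model and Main Results}\label{sec:main}

\subsection{The model family}
Let $n>q\ge2$, $\delta>0$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_q)$ with
$\lambda_1>\dots>\lambda_q>0$. For $p\ge q$ let $B_p\in\R^{p\times q}$ be
deterministic with $B_p^\top B_p=pI_q$. The scores form a random matrix
$M\in\R^{n\times q}$. The noise $\cE_p\in\R^{p\times n}$ consists of the first
$p$ rows of a random array $\cE_\infty$. In the model with index $O\in\Oq$ one
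observes
\[
  Y_{p,O}=B_pOM^\top+\cE_p .
\]

\begin{assumption}\label{asm}
The scores and the noise have the following properties.
\begin{enumerate}
\item $M$ and $\cE_\infty$ are independent and centered,
$\EE(M^\top M)=n\Lambda^2$, and $\EE(\cE_p\cE_p^\top)=n\delta^2I_p$.
\item Almost surely, $p^{-1}\cE_p^\top\cE_p\to\delta^2I_n$ and
$p^{-1}B_p^\top\cE_p\to0$.
\end{enumerate}
\end{assumption}

This is Assumption~2.1 of \citet{gs2026} with the density condition removed. It
is in force throughout. We write $\|\cdot\|$ for the operator norm, and $dO$ or
$\mu$ for the Haar probability measure on $\Oq$. Positive constants $c_q,C_q$
depend only on $q$ and may change from line to line.

\subsection{Eigenvector signs and recovery events}
Let $\cH_{p,O}$ and $\cB_{p,O}$ hold the $q$ leading orthonormal eigenvectors,
in order, of $Y_{p,O}Y_{p,O}^\top/n$ and of its expectation
$B_pO\Lambda^2O^\top B_p^\top+\delta^2I_p$. As in \citet{gs2026}, they are
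chosen by a fixed Borel rule which, for a simple eigenvalue, makes the first
nonzero coordinate positive. Let $\DD$ be the group of $q\times q$ diagonal
sign matrices. Then $\cB_{p,O}=p^{-1/2}B_pOD_{p,O}$ for some $D_{p,O}\in\DD$,
and
\begin{equation}\label{eq:Xi}
  \Xi_{p,O}:=\cH_{p,O}^\top\cB_{p,O}=\Xi_p^\circ\,O\,D_{p,O},
  \qquad \Xi_p^\circ:=p^{-1/2}\cH_{p,O}^\top B_p .
\end{equation}
The factor $\Xi_p^\circ$ is a function of the data, and
$\|\Xi_p^\circ\|\le1$.

For $m\in\R^{n\times q}$ with singular values $s_1\ge\dots\ge s_q$, set
\[
  T(m):=(mm^\top+\delta^2I_n)^{-1/2}m,\qquad
  \psi_i(m):=\frac{s_i}{(s_i^2+\delta^2)^{1/2}},\qquad \pmin(m):=\psi_q(m).
\]
The $\psi_i(m)$ are the singular values of $T(m)$. They depend only on
$mm^\top$, and $T(mO)=T(m)O$. We omit the argument when $m=M$, and put
$W:=MM^\top$.

For matrices of equal size with $q$ columns, define the pseudometric
\[
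  \rho(x,y):=\min_{D\in\DD}\|x-yD\|.
\]
An estimator is a sequence $f=(f_p)$ of Borel maps
$\R^{p\times n}\to\R^{q\times q}$. It may depend on everything in the model
except $O$. Put $\Delta_{p,O}:=\rho(\Xi_{p,O},f_p(Y_{p,O}))$ and
\begin{align*}
  A_{f,\epsilon}(O)&:=\bigl\{\textstyle\limsup_{p}
     \|\Xi_{p,O}-f_p(Y_{p,O})\|\le\epsilon\pmin\bigr\},\\
  \bA_{f,\epsilon}(O)&:=\bigl\{\textstyle\limsup_{p}
     \Delta_{p,O}\le\epsilon\pmin\bigr\}.
\end{align*}
The minimax recovery probabilities over a nonempty $\GG\subset\Oq$ are
\[
  \cV(\GG,\epsilon):=\sup_f\inf_{O\in\GG}\PP(A_{f,\epsilon}(O)),\qquad
  \bV(\GG,\epsilon):=\sup_f\inf_{O\in\GG}\PP(\bA_{f,\epsilon}(O)).
\]
Thus \eqref{eq:GS} reads $\cV(\GG_\epsilon,\epsilon)\le u(\epsilon)$. Since
$\cV\le\bV$, every upper bound on $\bV$ also applies to the signed problem.

\subsection{What is attainable}
Recall $v(\epsilon)$ from \eqref{eq:v}. It is the best chance of locating $T$,
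up to column signs, when only $W$ is known.

\begin{theorem}[Exact minimax value]\label{thm:exact}
For every law of $M$ and every $\epsilon\ge0$,
\[
  \bV(\Oq,\epsilon)=v(\epsilon).
\]
Moreover, every estimator satisfies
\begin{equation}\label{eq:avg}
  \int\PP(\bA_{f,\epsilon}(O))\,dO\le v(\epsilon),\qquad
  \limsup_{p\to\infty}\int\PP(\Delta_{p,O}\le\epsilon\pmin)\,dO\le v(\epsilon).
\end{equation}
If $M$ has a density, then $v(\epsilon)$ is also the infimum of
$\bV(\GG,\epsilon)$ over finite sets $\GG$.
\end{theorem}

By \eqref{eq:avg}, the obstruction holds on average over the models. It also
persists when accuracy is required in one large dimension and not along the
whole path.

\begin{corollary}[Exact recovery]\label{cor:exact}
\leavevmode
\begin{enumerate}
\item $\bV(\Oq,0)=1$ if and only if $M$ is almost surely a Borel function of
$MM^\top$, up to column signs.
\item Suppose $M$ has a density. For all $i,j\le q$ and all Borel maps
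$\phi_p:\R^{p\times n}\to\R$,
\[
  \PP\bigl(|(\Xi_{p,O})_{ij}|-\phi_p(Y_{p,O})\to0\bigr)=0
  \quad\text{for Haar-almost every }O .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The supremum in \eqref{eq:v} is attained by Lemma~\ref{lem:conc}, and
$M=(W+\delta^2I_n)^{1/2}T$. So (a) follows from Theorem~\ref{thm:exact}.

For (b), substitute $M=zO$ and apply Fubini's theorem. It suffices to fix $z$
of rank $q$ and a noise array satisfying Assumption~\ref{asm}(b), and to show
that convergence occurs only for a Haar-null set of $O$. The data
$B_pz^\top+\cE_p$ no longer depend on $O$. By Lemma~\ref{lem:reduce},
$\sigma_{\min}(\Xi_p^\circ)\to\pmin(z)>0$. Along a subsequence, $\Xi_p^\circ$
therefore tends to an invertible $\Xi^\circ$, and $\phi_p$ tends to some
$x\in[-\infty,\infty]$. By \eqref{eq:Xi}, convergence forces
$|e_i^\top\Xi^\circ Oe_j|=x$. This has Haar measure zero, because $Oe_j$ is
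uniform on a sphere of positive dimension.
\end{proof}

Thus, with a density, not even the magnitude of one entry is recoverable.
Without one, recovery can be certain. Take $M=X\Lambda$, where $X$ has
independent uniform $\pm1$ entries and $\lambda_k^2=2^{-k}$. Then
$W_{1i}=\sum_k2^{-k}X_{1k}X_{ik}$ determines every product $X_{1k}X_{ik}$, so
part (a) applies.

\subsection{The sharp rate and constant}
Let $M$ have a density $g$. Give the space $\so$ of skew-symmetric matrices the
Lebesgue measure $\vol$ in the $d$ coordinates $(A_{ij})_{i<j}$. For $m$ of
rank $q$, define
\begin{gather*}
  g_\circ(m):=2^{-q}\sum_{D\in\DD}g(mD),\qquad
  g^*(m):=\esssup_{O\in\Oq}g_\circ(mO),\\
  \beta(m):=\vol\{A\in\so:\|T(m)A\|\le\pmin(m)\}\in(0,2^d].
\end{gather*}
With $\omega_q:=\prod_{k=1}^q\bigl(2\pi^{k/2}/\Gamma(k/2)\bigr)$, put
\[
  L:=\int g^*(m)\,dm,\qquad
  \kappa:=\frac{2^q}{\omega_q}\int\beta(m)g^*(m)\,dm .
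\]
Then $0<\kappa\le C_qL$, with infinite values allowed.
Theorem~\ref{thm:iid} gives conditions under which both are finite.

The signs $D_{p,O}$ are decided by the first rows of $B_p$, which the model
allows to vary arbitrarily with $p$. We say that the \emph{signs are stable} if
the first $q$ rows of $B_p$ form one fixed invertible matrix for all large $p$.

\begin{theorem}[Sharp path-recovery bound]\label{thm:rate}
Let $M$ have any density $g$.
\begin{enumerate}
\item $v(\epsilon)\le C_q\kappa\,\epsilon^d$ for all $\epsilon>0$, and
$\lim_{\epsilon\downarrow0}\epsilon^{-d}v(\epsilon)=\kappa$.
\item If the signs are stable, then also
$\lim_{\epsilon\downarrow0}\epsilon^{-d}\cV(\Oq,\epsilon)=\kappa$.
\item For every $\epsilon>0$ and integer $N\ge1$ there is a set $\GG$ of at
most $N$ points, depending only on $q,\epsilon,N$, with
\[
  \bV(\GG,\epsilon)\le C_qL\max\{N^{-1},\epsilon^d\}.
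\]
Conversely, $\cV(\GG,\epsilon)\ge1/|\GG|$ for every finite $\GG$.
\item If $g$ is positive and continuous and $0<\epsilon<1/\sqrt2$, then the
bound in \eqref{eq:GS} satisfies $u(\epsilon)\ge v(\epsilon)$ and
$u(\epsilon)>2\epsilon/\pi$.
\end{enumerate}
\end{theorem}

If $\kappa<\infty$, then $v(\epsilon)/u(\epsilon)=O(\epsilon^{d-1})$. If
$L<\infty$, then order $\epsilon^{-d}$ models are necessary and sufficient to
force a recovery probability of order $\epsilon^d$.

\begin{remark}[Knowledge of the loadings; population eigenvectors]
\normalfont
The upper bounds allow the estimator to know $B_p$, whereas the estimators that
approach $v(\epsilon)$ in Theorem~\ref{thm:exact} do not use it. Up to signs,
knowing the signal subspace is therefore of no minimax value. The upper bounds
also hold for estimators $\widehat\cB_p$ of $\cB_{p,O}$, by the reduction
$f_p=\cH_{p,O}^\top\widehat\cB_p$ of \citet[Corollary~2.6]{gs2026}.
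\end{remark}

\subsection{How the sample size and the spikes enter}
Let $\Omega_{ij}:=x_i\,\partial/\partial x_j-x_j\,\partial/\partial x_i$ for
$i<j$. Call a density $h$ on $\R^q$ \emph{regular} if it is positive, is of
class $C^d$, has a finite fourth moment, and satisfies
$\int(\partial h)^2/h<\infty$ for every product $\partial$ of at most $d$
operators $\Omega_{ij}$. Gaussian densities and products of logistic densities
are regular, since $\partial h/h$ grows at most polynomially. Multivariate $t$
densities with more than four degrees of freedom are regular, since
$\partial h/h$ is bounded.

\begin{theorem}[Arbitrary sample size]\label{thm:iid}
Let the rows of $M$ be independent with a common regular density $h$. There are
$c,C>0$ depending only on $h$ such that, for all $n>q$ and $\epsilon>0$, we
have $L\le Cn^{d/2}$ and
\[
  c\min\{1,\sqrt n\,\epsilon\}^d\le v(\epsilon)\le
  C\min\{1,\sqrt n\,\epsilon\}^d .
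\]
Under Assumption~\ref{asm}(a) alone, for every $p\ge q$ and every estimator,
\begin{equation}\label{eq:finitep}
  \int\PP\bigl(\Delta_{p,O}<\epsilon\,\sigma_{\min}(\Xi_{p,O})\bigr)\,dO
  \le C(\sqrt n\,\epsilon)^d .
\end{equation}
\end{theorem}

In particular, however $n=n_p$ grows, the worst-model probability of reaching
relative accuracy $o(n_p^{-1/2})$ tends to zero.

These constants depend on $\Lambda$ through $h$. For Gaussian scores the
dependence can be found. Put
\[
  \bar\psi_i:=\Bigl(\frac{n\lambda_i^2}{n\lambda_i^2+\delta^2}\Bigr)^{1/2},
  \qquad
  \gamma_{ij}:=1+\sqrt n\,
  \Bigl|\frac{\lambda_i}{\lambda_j}-\frac{\lambda_j}{\lambda_i}\Bigr| ,
\]
\[
  \Pi(\epsilon):=\prod_{1\le i<j\le q}
  \min\Bigl\{1,\ \epsilon\,\frac{\bar\psi_q}{\bar\psi_i}\,\gamma_{ij}\Bigr\}.
\]
Let $k_1\ge\dots\ge k_n$ be the eigenvalues of $K_p:=Y_{p,O}^\top Y_{p,O}/p$,
and let $\bar k$ be the mean of the last $n-q$. When $K_p$ is invertible, the
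spectral contrast of \citet{gs2024,gs2026} is
$\Psi_p:=\diag(1-\bar k/k_i)_{i\le q}$. Otherwise put $\Psi_p:=0$.

\begin{theorem}[Gaussian scores, uniformly in the parameters]\label{thm:gauss}
Let the rows of $M$ be independent $N(0,\Lambda^2)$ vectors. For all $n>q$ and
all $\Lambda$, $\delta$ and $\epsilon>0$,
\[
  c_q\,\Pi(\epsilon)\le v(\epsilon)\le C_q\,\Pi(\epsilon).
\]
The estimator $f_p=\Psi_p^{1/2}$ satisfies
$\PP(\bA_{f,\epsilon}(O))\ge c_q\Pi(\epsilon)$ for every $O$.
\end{theorem}

Each plane of rotation contributes one factor. In the $(i,j)$ plane the loss
tolerates an angle of about $\epsilon\bar\psi_q/\bar\psi_i$, and the data
resolve an angle of about $1/\gamma_{ij}$. The quantity $(\gamma_{ij}-1)^2$ is
the Fisher information for that angle, as computed in \citet{wahl2022}. The
noise need not be Gaussian, and $\Psi_p^{1/2}$ requires no knowledge of $B_p$,
$\Lambda$, $\delta$ or $\epsilon$.

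\subsection{Proof idea}
Up to signs and a vanishing error, $\Xi_{p,O}$ is the matrix $T$ written in an
observable basis. If $O$ is drawn from Haar measure, the entire data path tells
us nothing about $M$ beyond $W$. Conversely, $W$ is consistently estimable
under every $O$. These facts give Theorem~\ref{thm:exact}.

For small $\epsilon$, the indices $O$ for which a given guess succeeds form
$2^q$ nearly convex sets of dimension $d$. The Brunn--Minkowski inequality
identifies their largest possible volume, and this leads to $\kappa$. For
Theorem~\ref{thm:gauss} we average over a box of rotations with sides
$1/\gamma_{ij}$, and bound the successful part of the box one column at a time.
This involves only the leading principal minors of a Wishart matrix, which have
enough negative moments for every $n>q$.

\subsection{Conclusion}
Up to signs, recovering the alignment matrix is as hard as recovering the
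normalized scores $T$ from $MM^\top$. For regular scores the best success
probability has order $\min\{1,\sqrt n\,\epsilon\}^{q(q-1)/2}$. Two matters are
not settled here. For the signed loss, we prove sharpness only as
$\epsilon\downarrow0$ and with stable signs. We have also not optimized the
dependence of $c_q$ and $C_q$ on $q$.

\appendix
\section{Proofs and auxiliary lemmas}

\subsection{Reduction to the scores}
Set $V_p:=p^{-1/2}K_p^{-1/2}Y_{p,O}^\top\cH_{p,O}\in\R^{n\times q}$ if $K_p$ is
invertible, and $V_p:=0$ otherwise. This is a Borel function of the data. The
next lemma is a form of the known HDLSS limit of $\Xi$
\citep{jung2012,bernstein2026} that needs no rank or simplicity condition.

\begin{lemma}\label{lem:reduce}
Fix any $O$, any value of $M$, and any noise array with the limits in
Assumption~\ref{asm}(b). Then $K_p\to W+\delta^2I_n$ and
\[
  \zeta_p:=\rho(\Xi_{p,O},V_p^\top T)+\|(I_n-V_pV_p^\top)T\|\to0 .
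\]
Also $\sigma_{\min}(\Xi_p^\circ)\to\pmin$ and $\Psi_p^{1/2}\to\diag(\psi_i)$.
For all $x\in\R^{q\times q}$ and $a\in\R^{n\times q}$,
\begin{equation}\label{eq:transfer}
  \rho(T,V_px)\le\rho(\Xi_{p,O},x)+\zeta_p,\qquad
  \rho(\Xi_{p,O},V_p^\top a)\le\rho(T,a)+\zeta_p .
\end{equation}
\end{lemma}

\begin{proof}
Expanding $Y_{p,O}^\top Y_{p,O}$ gives the limit of $K_p$, and hence that of
$\Psi_p$. For large $p$, the matrix $J_p:=p^{-1/2}Y_{p,O}K_p^{-1/2}$ has
orthonormal columns and $Y_{p,O}Y_{p,O}^\top/p=J_pK_pJ_p^\top$. Hence
$\cH_{p,O}=J_pV_p$, and the columns of $V_p$ are ordered orthonormal leading
eigenvectors of $K_p$. It follows that
\[
  \Xi_{p,O}D_{p,O}
  =V_p^\top K_p^{-1/2}\bigl(M+p^{-1}\cE_p^\top B_pO\bigr)=V_p^\top T+o(1).
\]
Since $W$ has rank at most $q$, the last $n-q$ eigenvalues of $K_p$ tend to
$\delta^2$. With $P_p:=I_n-V_pV_p^\top$, this gives
\[
  \|P_pM\|^2=\|P_pWP_p\|=\|P_p(K_p-\delta^2I_n)P_p\|+o(1)\to0 .
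\]
As $T=M(M^\top M+\delta^2I_q)^{-1/2}$, we get $P_pT\to0$, so $\zeta_p\to0$. The
matrix $V_p^\top T$ has the singular values of $V_pV_p^\top T$, which tends to
$T$. So $\sigma_{\min}(\Xi_p^\circ)=\sigma_{\min}(\Xi_{p,O})\to\pmin$. Finally,
\eqref{eq:transfer} follows from the triangle inequality and $\|V_p\|\le1$.
\end{proof}

Let $\pi_w$ be a regular conditional law of $T$ given $W=w$, carried by
$\{\|t\|\le1\}$. For $r,\eta\ge0$ put
\[
  Q_w(r):=\sup_{a\in\R^{n\times q}}\pi_w\{t:\rho(t,a)\le r\},\qquad
  v(\epsilon,\eta):=\EE\,Q_W(\epsilon\pmin+\eta).
\]

\begin{lemma}\label{lem:conc}
The supremum defining $Q_W(\epsilon\pmin+\eta)$ is attained at a Borel function
of $W$. The map $\eta\mapsto v(\epsilon,\eta)$ is right-continuous, and
$v(\epsilon,0)=v(\epsilon)$.
\end{lemma}

\begin{proof}
By Fatou's lemma, $\pi_w\{\rho(\cdot,a)\le r\}$ is upper semicontinuous in
$(a,r)$. It vanishes for $\|a\|>1+r$. So the supremum is attained, and $Q_w$ is
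upper semicontinuous. Being nondecreasing, $Q_w$ is right-continuous. We use the
selection theorem of \citet{brown1973} in the following form: a Borel function
of Euclidean variables $(w,a)$ that is upper semicontinuous in $a$, and attains
its maximum in $a$ for every $w$, has a Borel maximizer $a(w)$. Since $\pmin$ is
a Borel function of $W$, this proves the first claim. The other two follow by
dominated convergence and by conditioning on $W$ in \eqref{eq:v}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
We prove the upper bound, construct estimators that approach it, and then pass
to finite families.

\paragraph{Upper bound.}
Let $\bO$ be Haar distributed and independent of $(M,\cE_\infty)$. Put
$Z:=M\bO^\top$, so that $Y_{p,\bO}=B_pZ^\top+\cE_p$. Two $n\times q$ matrices
$m$ with the same $mm^\top$ differ by a right orthogonal factor. Hence the law
of $Z$ given $M$ depends only on $W$; that is, $M$ and $Z$ are conditionally
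independent given $W$. Moreover $W=ZZ^\top$, and $\cE_\infty$ is independent of
$(M,Z)$. So the law of $T$ given $(Z,\cE_\infty)$ is $\pi_W$.

The matrix $V_pf_p(Y_{p,\bO})$ is a function of $(Z,\cE_\infty)$. For
$\eta'>\eta\ge0$, the first inequality in \eqref{eq:transfer} therefore gives
\[
  \PP(\Delta_{p,\bO}\le\epsilon\pmin+\eta)
  \le v(\epsilon,\eta')+\PP(\zeta_p>\eta'-\eta).
\]
Let $p\to\infty$ and then $\eta'\downarrow\eta$. By Lemmas~\ref{lem:reduce}
and~\ref{lem:conc},
\begin{equation}\label{eq:marg}
  \limsup_p\PP(\Delta_{p,\bO}\le\epsilon\pmin+\eta)\le v(\epsilon,\eta).
\end{equation}
If $\limsup_p\Delta_{p,\bO}\le\epsilon\pmin+\eta$, then eventually
$\Delta_{p,\bO}\le\epsilon\pmin+\eta'$. Fatou's lemma, \eqref{eq:marg} at
$\eta'$, and right-continuity yield
\begin{equation}\label{eq:path}
  \PP\bigl(\textstyle\limsup_p\Delta_{p,\bO}\le\epsilon\pmin+\eta\bigr)
  \le v(\epsilon,\eta).
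\end{equation}
Taking $\eta=0$ proves \eqref{eq:avg}, and hence
$\bV(\Oq,\epsilon)\le v(\epsilon)$.

\paragraph{Attainment.}
Let $a$ be the maximizer in Lemma~\ref{lem:conc} for $\eta=0$, and let
$\alpha>0$. By the theorems of Lusin and Tietze, there is a continuous
$\tilde a:\R^{n\times n}\to\R^{n\times q}$ with
$\PP(\tilde a(W)\ne a(W))\le\alpha$. Define
\begin{equation}\label{eq:opt}
  f_p:=V_p^\top\tilde a(K_p-\delta^2I_n).
\end{equation}
By Lemma~\ref{lem:reduce}, $\limsup_p\Delta_{p,O}\le\rho(T,\tilde a(W))$ almost
surely. So $\PP(\bA_{f,\epsilon}(O))\ge v(\epsilon)-\alpha$ for every $O$.

\paragraph{Finite families.}
Let $M$ have density $g$, and put
\[
  \tau(r):=\sup\Bigl\{\int|g(mR)-g(m)|\,dm:\ R\in\Oq,\ \|R-I_q\|\le r\Bigr\}.
\]
Approximating $g$ in $L^1$ by compactly supported continuous functions shows
that $\tau(r)\to0$ as $r\downarrow0$. Let $\GG$ be a finite $r$-net of $\Oq$ in
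operator norm. Let $\bO'$ be a measurably chosen point of $\GG$ nearest to
$\bO$, and put $M':=M\bO^\top\bO'$. Conditioning on $\bO$ shows that the laws of
$(\bO',M',\cE_\infty)$ and $(\bO',M,\cE_\infty)$ are within $\tau(r)$ in total
variation. The triples $(\bO',M',\cE_\infty)$ and $(\bO,M,\cE_\infty)$ produce
the same data and the same $\pmin$. By \eqref{eq:Xi}, their alignment matrices
are within $r$ in $\rho$. So \eqref{eq:path} gives, for every $f$,
\[
  \min_{O\in\GG}\PP(\bA_{f,\epsilon}(O))\le\PP(\bA_{f,\epsilon}(\bO'))
  \le\tau(r)+v(\epsilon,r).
\]
The right side tends to $v(\epsilon)$ as $r\downarrow0$. Since always
$\bV(\GG,\epsilon)\ge\bV(\Oq,\epsilon)$, the proof is complete. \qed

\subsection{Small subsets of the orthogonal group}
In the chart $A\mapsto e^A$ on $\{A\in\so:\|A\|\le1\}$, Haar measure has a
continuous positive density, equal to $1/\omega_q$ at the origin
\citep[Section~2.1.4]{muirhead1982}. In particular, balls of radius $r\le1$ in
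$\Oq$ have measure between $c_qr^d$ and $C_qr^d$, both for the operator norm and
for $\rho$.

Let $t$ be any matrix with $q$ columns. For $A\in\so$, the identity
$e^A-I=A\int_0^1e^{sA}ds$ gives
\begin{equation}\label{eq:exp}
  \|t(e^A-I)\|\le\|tA\|,\qquad \|e^A-I-A\|\le\|A\|^2/2 .
\end{equation}
If $O,O_0\in\Oq$ and $\|O-O_0\|\le1/2$, put $R=OO_0^\top$. Its logarithm
$A=(R-I)\sum_{k\ge0}(I-R)^k/(k+1)$ is skew-symmetric, and
\begin{equation}\label{eq:log}
  O=e^AO_0,\qquad \|A\|\le2\|O-O_0\|,\qquad \|tA\|\le2\|t(O-O_0)\| .
\end{equation}

\begin{lemma}\label{lem:vol}
Fix $z\in\R^{n\times q}$ of rank $q$. Write $t=T(z)$, $\psi=\pmin(z)$ and
\[
  S_\epsilon(a):=\{O\in\Oq:\|tO-a\|\le\epsilon\psi\}.
\]
Then $\mu(S_\epsilon(a))\le C_q\beta(z)\epsilon^d$ for all $a$ and
$\epsilon>0$. As $\epsilon\downarrow0$, both $\sup_a\mu(S_\epsilon(a))$ and
$\mu(S_\epsilon(tO_0))$, for any $O_0\in\Oq$, are asymptotic to
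$\beta(z)\epsilon^d/\omega_q$.
\end{lemma}

\begin{proof}
Split $\Oq$ into at most $C_q$ Borel pieces of diameter at most $1/2$. If
$O,O_0\in S_\epsilon(a)$ lie in one piece, then \eqref{eq:log} gives $O=e^AO_0$
with $\|A\|\le1$ and $\|tA\|\le4\epsilon\psi$. This proves the first bound.

Let $\epsilon\le1/4$ and $O_0\in S_\epsilon(a)$. Since $\|tx\|\ge\psi\|x\|$,
the set $S_\epsilon(a)$ has diameter at most $2\epsilon$. Each of its points is
thus $e^AO_0$ with $\|A\|\le4\epsilon$. By \eqref{eq:exp} and $\|t\|\le1$, such
an $A$ lies in the compact convex set
\[
  \mathcal C:=\{A\in\so:\|tA-(aO_0^\top-t)\|\le\epsilon\psi+8\epsilon^2\}.
\]
Every $A\in(\mathcal C-\mathcal C)/2$ satisfies
$\|tA\|\le\epsilon\psi+8\epsilon^2$. By the Brunn--Minkowski inequality,
\[
  \vol\mathcal C\le\vol\bigl((\mathcal C-\mathcal C)/2\bigr)
  \le\beta(z)(\epsilon+8\epsilon^2/\psi)^d .
\]
This gives the asymptotic upper bound, uniformly in $a$. For the lower bound,
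\eqref{eq:exp} shows that $S_\epsilon(tO_0)$ contains
$\{e^AO_0:\|tA\|\le\epsilon\psi\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
The function $g^*$ is measurable, being a limit of $L^k(dO)$ norms. It is
invariant under $m\mapsto mO$. By Fubini's theorem, $g_\circ\le g^*$ almost
everywhere.

\paragraph{Part (a).}
The pair $(Z,\bO)$ from the preceding proof has density $g(zO)$. Also
$T=T(Z)\bO$, and the law of $T$ given $Z$ is $\pi_W$. Therefore, for every Borel
$J\subset\R$,
\begin{equation}\label{eq:F}
  \EE\bigl[Q_W(\epsilon\pmin)\one\{\pmin\notin J\}\bigr]
  =\int_{\{\pmin(z)\notin J\}}F_\epsilon(z)\,dz,
\end{equation}
where, in the notation of Lemma~\ref{lem:vol},
\[
  F_\epsilon(z):=\sup_a\int_{S_\epsilon(a)\DD}g_\circ(zO)\,dO .
\]
We could replace $g$ by $g_\circ$ because the domain of integration is invariant
under right multiplication by $\DD$. In particular
$v(\epsilon)=\int F_\epsilon$. Lemma~\ref{lem:vol} gives
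$F_\epsilon\le C_q\beta g^*\epsilon^d$, which proves the first claim. It also
gives
\[
  \limsup_{\epsilon\downarrow0}\epsilon^{-d}F_\epsilon(z)
  \le2^q\beta(z)g^*(z)/\omega_q .
\]

For almost every $z$, the function $O\mapsto g_\circ(zO)$ is integrable. Let
$O_0$ be one of its Lebesgue points. The set $S_\epsilon(tO_0)$ lies in the ball
of radius $\epsilon$ about $O_0$, and fills a proportion of it that is bounded
below as $\epsilon\downarrow0$. So the average of $g_\circ(zO)$ over this set
tends to $g_\circ(zO_0)$. For $\epsilon<1$ its $2^q$ right translates by $\DD$
are disjoint, since $\|O-OD\|=2$ for $D\ne I$. Hence
\[
  \liminf_{\epsilon\downarrow0}\epsilon^{-d}F_\epsilon(z)
  \ge2^q\beta(z)g_\circ(zO_0)/\omega_q .
\]
Almost every $O_0$ is a Lebesgue point, so
$\epsilon^{-d}F_\epsilon\to2^q\beta g^*/\omega_q$ almost everywhere. Now use
dominated convergence if $\kappa<\infty$, and Fatou's lemma if $\kappa=\infty$.

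\paragraph{Part (b).}
Since $\cV(\Oq,\epsilon)\le v(\epsilon)$, only a lower bound is needed. By
stability, $D_{p,O}=D_O$ does not depend on $p$ for large $p$. Let $b^\top$ be
the eventual first row of $B_p$, scaled to unit length. All entries of
$b^\top OD_O$ are nonnegative. Put
\[
  \mathcal S_\epsilon:=\{O:\min_j|b^\top Oe_j|\le\epsilon\}.
\]
This set is right $\DD$-invariant, and $\mu(\mathcal S_\epsilon)\le C_q\epsilon$
because each $Oe_j$ is uniform on the sphere. We shall correct the signs off
$\mathcal S_\epsilon$, and reserve a small probability for guessing on
$\mathcal S_\epsilon$.

The level sets of $\pmin(\cdot)$ lie in zero sets of nonzero polynomials, so
they are Lebesgue null and the law of $\pmin$ has no atoms. Fix $x_0>0$ in the
support of this law. Let $J=[x_0-\eta,x_0+\eta]$ with $0<\eta<x_0/2$, so that
$\PP(\pmin\in J)>0$. Let $O_1,\dots,O_k$ be a maximal
$(\epsilon x_0/2)$-separated subset of $\mathcal S_\epsilon$. The open balls of
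radius $\epsilon x_0/4$ about these points are disjoint and lie in
$\mathcal S_{2\epsilon}$. Hence $k\le C_qx_0^{-d}\epsilon^{1-d}$ for
$\epsilon\le1$. Split $J$ into intervals $J_1,\dots,J_k$ that are equally
probable for $\pmin$.

Let $f$ be the estimator \eqref{eq:opt} with $\alpha=\epsilon^{d+1}$. Put
$\widehat O_p:=(\Xi_p^\circ)^{-1}f_p$, or $0$ if the inverse does not exist.
Let $\widehat D_p\in\DD$ carry the signs of the entries of
$b^\top\widehat O_p$, with zero counted as positive. The statistic
$\widehat\psi_p:=(\Psi_p)_{qq}^{1/2}$ tends to $\pmin$. Define
\[
  f_p':=\begin{cases}
  \Xi_p^\circ O_l,&\widehat\psi_p\in J_l,\\
  f_p\widehat D_p,&\widehat\psi_p\notin J.\end{cases}
\]
Almost surely $\pmin$ is not an endpoint of any $J_l$, so the case that applies
is eventually the one determined by $\pmin$.

If $O\in\mathcal S_\epsilon$, then $\|OD_O-O_l\|\le\epsilon x_0/2$ for some $l$.
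By \eqref{eq:Xi}, $f'$ succeeds almost surely on $\{\pmin\in J_l\}$. Hence
\begin{equation}\label{eq:edge}
  \PP(A_{f',\epsilon}(O))\ge c_qx_0^d\,\PP(\pmin\in J)\,\epsilon^{d-1}.
\end{equation}

Now let $O\notin\mathcal S_\epsilon$. On $\bA_{f,\epsilon}(O)$ there are
$D_p\in\DD$ with $\limsup_p\|\Xi_{p,O}-f_pD_p\|\le\epsilon\pmin$. By
\eqref{eq:Xi} and Lemma~\ref{lem:reduce}, almost surely on this event
$\limsup_p\|OD_O-\widehat O_pD_p\|\le\epsilon$. Every entry of $b^\top OD_O$
exceeds $\epsilon$. So eventually $b^\top\widehat O_pD_p$ has positive entries,
which means $\widehat D_p=D_p$. By the construction of $f$ and \eqref{eq:F},
\begin{equation}\label{eq:inner}
  \PP(A_{f',\epsilon}(O))\ge\PP(\bA_{f,\epsilon}(O),\ \pmin\notin J)
  \ge\int_{\{\pmin(z)\notin J\}}F_\epsilon(z)\,dz-\epsilon^{d+1}.
\end{equation}
After division by $\epsilon^d$, the bound \eqref{eq:edge} tends to infinity.
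Fatou's lemma applied to \eqref{eq:inner} thus gives
\[
  \liminf_{\epsilon\downarrow0}\epsilon^{-d}\cV(\Oq,\epsilon)
  \ge\frac{2^q}{\omega_q}\int_{\{\pmin(z)\notin J\}}\beta(z)g^*(z)\,dz .
\]
As $\eta\downarrow0$, the right side increases to $\kappa$.

\paragraph{Part (c).}
Let $\GG$ be finite with $\rho(O,O')>2\epsilon$ for distinct members. We adapt
the exclusion argument of \citet{gs2026}. Fix $z$ of rank $q$ and a noise array
satisfying Assumption~\ref{asm}(b). In model $O$ give the scores the value $zO$,
so that all models produce the same data. If both $\bA_{f,\epsilon}(O)$ and
$\bA_{f,\epsilon}(O')$ hold at these values, then \eqref{eq:transfer} gives
\[
  \pmin(z)\rho(O,O')\le\rho(T(z)O,T(z)O')\le2\epsilon\pmin(z),
\]
so $O=O'$. Integrating over $z$ and the noise, we obtain, for any weights
$w_O\ge0$,
\begin{equation}\label{eq:weights}
  \sum_{O\in\GG}w_O\,\PP(\bA_{f,\epsilon}(O))
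  \le\int\max_{O\in\GG}w_O\,g(zO)\,dz .
\end{equation}
With $w_O=1$ the right side is at most $2^qL$, so
$\bV(\GG,\epsilon)\le2^qL/|\GG|$. A maximal separated set has at least
$c_q\epsilon^{-d}$ points, because the $\rho$-balls of radius $2\epsilon$ about
them cover $\Oq$. Keep $N$ of its points, or all if there are fewer. This proves
the upper bound.

Conversely, let $\GG=\{O_1,\dots,O_k\}$ be arbitrary. Split $\R$ into intervals
$J_1,\dots,J_k$ that are equally probable for $\pmin$. Output
$\Xi_p^\circ O_lD_{p,O_l}$ when $\widehat\psi_p\in J_l$. In model $O_l$ this is
eventually exact with probability at least $1/k$.

\paragraph{Part (d).}
We recall three facts from \citet[Theorem~2.3 and Appendix~A.4]{gs2026}. The set
$\GG_\epsilon$ has $\lceil\pi/(2\arcsin\epsilon)\rceil-1$ points, which is less
than $\pi/(2\epsilon)$. Distinct members satisfy
$\|I-DO^\top O'D'\|>2\epsilon$ for all $D,D'\in\DD$, that is,
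$\rho(O,O')>2\epsilon$. Finally, with $K$ ranging over nonempty compact sets,
\[
  u(\epsilon)=\min\Bigl\{1,\ \inf_K\Bigl[\PP(M\notin K)
  +\Bigl(\sum_{O\in\GG_\epsilon}w_O\Bigr)^{-1}\Bigr]\Bigr\},\qquad
  w_O:=\inf_{m\in K}\frac{g(mO^\top)}{g(m)} .
\]
If $zO\in K$, then $w_Og(zO)\le g(z)$. With these weights, the right side of
\eqref{eq:weights} is therefore at most $1+\PP(M\notin K)\sum_Ow_O$. Hence
$u(\epsilon)\ge\bV(\GG_\epsilon,\epsilon)$. The latter is at least $v(\epsilon)$
by Theorem~\ref{thm:exact}, and at least $1/|\GG_\epsilon|>2\epsilon/\pi$ by
part (c). \qed

\subsection{Proof of Theorem~\ref{thm:iid}}
In this proof, constants depend only on $h$.

\paragraph{The bound on $L$.}
On an interval of length $r$ one has
$\sup|\phi|\le r^{-1}\int|\phi|+\int|\phi'|$. Apply this in each coordinate of
the chart $A\mapsto O_0e^A$, on a cube of side $1/(q\sqrt n)$ containing the
origin. A coordinate derivative of order $k$ is a combination of products of at
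most $k$ left-invariant vector fields, with bounded coefficients that do not
depend on $O_0$. So every $\phi\in C^d(\Oq)$ satisfies
\[
  \sup|\phi|\le C\sum_{k=0}^dn^{(d-k)/2}\sum_{|\partial|=k}
  \int|\partial\phi|\,dO .
\]
Here $\partial$ runs over products of $k$ of the left-invariant fields generated
by $e_ie_j^\top-e_je_i^\top$, $i<j$. For $\phi(O)=g(zO)$, such a field acts on
$g$ as the sum of the copies of $\Omega_{ij}$ acting on the $n$ rows.
Integration over $z$ gives
\begin{equation}\label{eq:sob}
  L\le C\sum_{k=0}^dn^{(d-k)/2}\sum_{|\partial|=k}\int|\partial g(m)|\,dm .
\end{equation}

Let $M_l$ be the $l$th row of $M$. By the Leibniz rule,
\[
  \frac{\partial g}{g}(M)=\sum_{\iota:\{1,\dots,k\}\to\{1,\dots,n\}}\
  \prod_{l\in\operatorname{range}\iota}
  \frac{\partial_{\iota^{-1}(l)}h}{h}(M_l),
\]
where $\partial_J$ is the ordered product of the factors of $\partial$ indexed
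by $J$. Each factor on the right is square integrable. It also has mean zero,
since an integrable function of the form $\Omega_{ij}\phi$ with $\phi\in C^1$
integrates to zero over every orbit of the rotations in the $(i,j)$ plane. By
independence, terms with different ranges are orthogonal. At most $k^k$ maps
$\iota$ share a range. Hence $\EE[(\partial g/g)(M)^2]\le Cn^k$, and so
$\int|\partial g|\le Cn^{k/2}$. Now \eqref{eq:sob} gives $L\le Cn^{d/2}$. The
upper bound on $v$ follows from Theorem~\ref{thm:rate}(a) and $v\le1$.

\paragraph{Finite dimension.}
Substitute $M=zO$, and fix $z$ and the noise. Then $\Xi_p^\circ$ and the value
$x$ of the estimator do not depend on $O$. The event in \eqref{eq:finitep}
becomes
\[
  \{O:\rho(\Xi_p^\circ O,x)<\epsilon\,\sigma_{\min}(\Xi_p^\circ)\}.
\]
This set is right $\DD$-invariant, and is empty or has $\rho$-diameter at most
$2\epsilon$. The integral of $g(zO)$ over it is therefore at most
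$C_q\epsilon^dg^*(z)$. So the left side of \eqref{eq:finitep} is at most
$C_qL\epsilon^d\le C(\sqrt n\,\epsilon)^d$.

\paragraph{Lower bound.}
Let $P=P(W)\in\R^{n\times q}$ be a Borel choice of ordered orthonormal leading
eigenvectors of $W$. Almost surely, for some $U\in\Oq$,
\begin{equation}\label{eq:svd}
  M=P\diag(s_i)U^\top,\qquad T=P\diag(\psi_i)U^\top .
\end{equation}
There are constants such that, for every $n>q$, with probability at least $1/2$,
\[
  \|M^\top M/n-\Lambda^2\|\le C/\sqrt n\qquad\text{and}\qquad s_q/s_1\ge c_0 .
\]
The first condition comes from Chebyshev's inequality. It implies the second for
large $n$. For the finitely many remaining $n$, use that $s_q>0$ almost surely.

On this event $\psi_q/\psi_1\ge s_q/s_1\ge c_0$. By the Davis--Kahan inequality
\citep[Corollary~1]{yu2015}, a symmetric perturbation of norm $x$ moves a unit
eigenvector with eigengap $\gamma$ by at most $2^{3/2}x/\gamma$, up to sign. So
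$\rho(U^\top,I)\le C'/\sqrt n$ on the event. Cover
$\{O\in\Oq:\|O-I\|\le C'/\sqrt n\}$ by at most
$C\min\{1,\sqrt n\,\epsilon\}^{-d}$ balls of radius $c_0\epsilon$. For one of
the centers $R$,
\[
  \PP\bigl(\rho(U^\top,R)\le c_0\epsilon,\ \psi_q\ge c_0\psi_1\bigr)
  \ge c\min\{1,\sqrt n\,\epsilon\}^d .
\]
On this last event the rule $a(W)=P\diag(\psi_i)R$ has
$\rho(T,a(W))\le\psi_1c_0\epsilon\le\epsilon\pmin$. \qed

\subsection{Auxiliary lemmas for Gaussian scores}
Write $M=X\Lambda$, where $X$ has independent standard normal entries. Put
\[
  \Theta:=X^\top X/n,\qquad G:=\sqrt n(\Theta-I_q),\qquad
  \theta:=\max\{1,\|\Theta\|\},\qquad r_i:=\epsilon\bar\psi_q/\bar\psi_i .
\]
Let $\Theta_k$ be the leading $k\times k$ block of $\Theta$. For a $q\times q$
matrix $A$, set $|A|_\gamma:=\sum_{i,j}\gamma_{ij}|A_{ij}|$, so that
$\|A\|\le|A|_\gamma$. The Wishart density, Bartlett's decomposition and the
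spectral Jacobian used below can be found in
\citet[Section~3.2]{muirhead1982}.

\begin{lemma}\label{lem:wishart}
For all $n>q$, the density $w_n$ of $G$ on the symmetric matrices satisfies
$w_n(G)\le C_qe^{-c_q\|G\|}$ everywhere, and $w_n(G)\ge c_q$ for $\|G\|\le1/2$.
Moreover,
\[
  \EE\prod_{k<q}(\det\Theta_k)^{-(q+1)/(2q)}\le C_q .
\]
\end{lemma}

\begin{proof}
On the positive definite matrices, the density of $\Theta$ is proportional to
$(\det\Theta)^{(n-q-1)/2}e^{-n\tr\Theta/2}$. So $w_n(G)=a_n\prod_i\chi(x_i)$,
where the $x_i$ are the eigenvalues of $G$ and, with $y=x/\sqrt n$,
\[
  \log\chi(x)=-\tfrac{n-q-1}2\bigl(y-\log(1+y)\bigr)-\tfrac{q+1}2\,y
  \qquad(y>-1),
\]
while $\chi(x)=0$ for $y\le-1$. For $|x|\le1/2$ we have $y-\log(1+y)\le y^2$,
and so $\chi(x)\ge c_q$. For all $y>-1$ we have
$y-\log(1+y)\ge\frac14\min\{y^2,|y|\}$ and $-y\le2-|y|$. These give
$\chi(x)\le C_qe^{-c_q|x|}$. The decay comes from the first term of $\log\chi$
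when $n\ge2(q+1)$, and from the second otherwise. Integrating the two bounds on
$\chi$ shows that $c_q\le a_n\le C_q$. This proves the density bounds.

By Bartlett's decomposition, $\det\Theta_k=\prod_{i\le k}(\xi_i/n)$ with
independent $\xi_i\sim\chi^2_{n-i+1}$. The expectation thus equals
$\prod_{i<q}\EE(\xi_i/n)^{-\nu_i/2}$, where $\nu_i=(q-i)(1+1/q)<n-i+1$. Its
$i$th factor is
\[
  (n/2)^{\nu_i/2}\,\Gamma\bigl(\tfrac{n-i+1-\nu_i}2\bigr)\big/
  \Gamma\bigl(\tfrac{n-i+1}2\bigr),
\]
which is finite for each $n>q$ and tends to $1$ as $n\to\infty$.
\end{proof}

\begin{lemma}\label{lem:gamma}
The norm $|\cdot|_\gamma$ is submultiplicative. For $A\in\so$, the squared
singular values of $\Lambda e^A\Lambda^{-1}$ lie between
$\exp(-|A|_\gamma/\sqrt n)$ and $\exp(|A|_\gamma/\sqrt n)$.
\end{lemma}

\begin{proof}
We have $\gamma_{ij}=1+2\sqrt n\sinh|\log(\lambda_i/\lambda_j)|$. For
$x,y\ge0$, the bound $\cosh\le1+\sinh$ gives
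$\sinh(x+y)\le\sinh x+\sinh y+2\sinh x\sinh y$. Hence
$\gamma_{ik}\le\gamma_{ij}\gamma_{jk}$, which proves the first claim.

Put $A'=\Lambda A\Lambda^{-1}$. The entries of $A'+A'^\top$ are
$A_{ij}(\lambda_i/\lambda_j-\lambda_j/\lambda_i)$, so
$\|A'+A'^\top\|\le|A|_\gamma/\sqrt n$. For a unit vector $x$, the derivative of
$s\mapsto\log\|e^{sA'}x\|^2$ is bounded in absolute value by $\|A'+A'^\top\|$.
Integrate over $0\le s\le1$.
\end{proof}

\begin{lemma}\label{lem:box}
Almost surely,
\[
  \vol\{A\in\so:|A|_\gamma\le1,\ \|TA\|\le4\epsilon\pmin\}
  \le C_q\,\theta^{d}\prod_{k<q}(\det\Theta_k)^{-1/2}
  \prod_{i<j}\min\{r_i,\gamma_{ij}^{-1}\}.
\]
\end{lemma}

\begin{proof}
We have $M^\top M\preceq\theta n\Lambda^2$ and
$T^\top T=I-\delta^2(M^\top M+\delta^2I)^{-1}$. Hence
\begin{equation}\label{eq:order}
  s_i^2\le\theta n\lambda_i^2,\qquad
  T^\top T\preceq\theta\diag(\bar\psi_i^2),\qquad
  4\epsilon\pmin\le\eta:=4\epsilon\sqrt\theta\,\bar\psi_q .
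\end{equation}
Let $T_k$ consist of the first $k$ columns of $T$. With $U$ as in
\eqref{eq:svd}, let $U_J$ be its submatrix with rows $1,\dots,k$ and columns in
$J$. Two applications of the Cauchy--Binet formula give
\begin{align}
  \det(T_k^\top T_k)
  &=\sum_{|J|=k}(\det U_J)^2\prod_{i\in J}\frac{s_i^2}{s_i^2+\delta^2}
  \nonumber\\
  &\ge\frac{\det\Theta_k\prod_{i\le k}n\lambda_i^2}
          {\prod_{i\le k}(s_i^2+\delta^2)}
  \ge\theta^{-k}\det\Theta_k\prod_{i\le k}\bar\psi_i^2 .\label{eq:minor}
\end{align}

Fix $k<q$, and put $j=k+1$ and $x=(A_{1j},\dots,A_{kj})^\top$. Then
$TAe_j=T_kx+y$, where $y$ depends only on the above-diagonal entries of $A$ in
columns after the $j$th. On the set in the lemma,
\begin{equation}\label{eq:col}
  \|T_kx+y\|\le\eta,\qquad\sum_{i\le k}\gamma_{ij}|x_i|\le1 .
\end{equation}
Put $H=\eta^{-2}T_k^\top T_k$ and $E=\diag(\gamma_{ij}^2)_{i\le k}$. For fixed
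$y$, the difference of two solutions of \eqref{eq:col} lies in the ellipsoid
$\{x:x^\top(H+E)x\le8\}$. So the solutions have volume at most
$C_q\det(H+E)^{-1/2}$, whatever $y$ is.

By \eqref{eq:order}, $H\preceq H':=\diag((4r_i)^{-2})_{i\le k}$. The ratio
\[
  \det(H+E)/\det H=\det(I+E^{1/2}H^{-1}E^{1/2})
\]
decreases as $H$ increases. Together with \eqref{eq:minor}, this gives
\[
  \det(H+E)\ge\frac{\det H}{\det H'}\det(H'+E)
  \ge\theta^{-2k}\det\Theta_k\prod_{i\le k}\bigl((4r_i)^{-2}+\gamma_{ij}^2\bigr).
\]
The constraint \eqref{eq:col} for column $j$ does not involve the above-diagonal
entries of earlier columns. We may therefore integrate out the columns
$j=2,\dots,q$ in this order and multiply the bounds. Since $\sum_{k<q}k=d$, the
lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}
Note that $\Pi(\epsilon)=\prod_{i<j}\gamma_{ij}\min\{r_i,\gamma_{ij}^{-1}\}$.

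\paragraph{Upper bound.}
Let $c_0\in(0,1/5]$, to be fixed in terms of $q$, and put
\[
  \mathcal N:=\{e^A:A\in\so,\ |A|_\gamma\le c_0\},\qquad\text{so that}\qquad
  \mu(\mathcal N)\ge c_q\,c_0^d\prod_{i<j}\gamma_{ij}^{-1}.
\]
Fix a Borel rule $a$. For each $O$, the substitution $m=zO$ gives
\begin{equation}\label{eq:shift}
  \PP\bigl(\rho(T,a(W))\le\epsilon\pmin\bigr)
  =\EE\Bigl[\frac{g(MO)}{g(M)}\,\one\{\rho(TO,a(W))\le\epsilon\pmin\}\Bigr].
\end{equation}
We average this identity over $O\in\mathcal N$.

First we bound the likelihood ratio. For $O\in\mathcal N$ put
$\Phi=\Lambda O\Lambda^{-1}$. Since $\det(\Phi\Phi^\top)=1$, we have
$\tr(\Phi\Phi^\top-I)\ge0$. By Lemma~\ref{lem:gamma},
$\|\Phi\Phi^\top-I\|\le2c_0/\sqrt n$. Therefore
\[
  \log\frac{g(MO)}{g(M)}
  =-\frac n2\tr\bigl(\Theta(\Phi\Phi^\top-I)\bigr)
  \le-\frac{\sqrt n}2\tr\bigl(G(\Phi\Phi^\top-I)\bigr)\le qc_0\|G\| .
\]

Next we bound the measure of the set of $O\in\mathcal N$ where the indicator in
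\eqref{eq:shift} equals one. It is the union over $D\in\DD$ of the sets
\[
  \{O\in\mathcal N:\|TO-a(W)D\|\le\epsilon\pmin\}.
\]
Let $O,O_0$ lie in one of them. Expanding the exponentials and using
submultiplicativity gives $|OO_0^\top-I|_\gamma\le e^{2c_0}-1\le1/2$. So
$A=\log(OO_0^\top)$ satisfies $|A|_\gamma\le\log2\le1$. By \eqref{eq:log}, it
also satisfies $\|TA\|\le4\epsilon\pmin$. Each of the $2^q$ sets thus has
measure at most $C_q$ times the volume in Lemma~\ref{lem:box}.

Since $\theta\le1+\|G\|$, we conclude that
\[
  v(\epsilon)\le C_q\,c_0^{-d}\,\Pi(\epsilon)\,
  \EE\Bigl[e^{qc_0\|G\|}(1+\|G\|)^d\prod_{k<q}(\det\Theta_k)^{-1/2}\Bigr].
\]
Apply H\"older's inequality with exponents $q+1$ and $(q+1)/q$. By
Lemma~\ref{lem:wishart}, the expectation is at most $C_q$ once $c_0$ is small
enough in terms of $q$.

\paragraph{Lower bound.}
Write $\boldsymbol\psi=\diag(\psi_i)$ and use \eqref{eq:svd}. Almost surely the
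$q$ leading eigenvalues of $W$ are simple, so $V_p=PD_p+o(1)$ for some
$D_p\in\DD$. For every $D\in\DD$,
\begin{equation}\label{eq:signinv}
  \rho(D\boldsymbol\psi U^\top,\boldsymbol\psi)
  =\rho(\boldsymbol\psi U^\top,\boldsymbol\psi D)
  =\rho(\boldsymbol\psi U^\top,\boldsymbol\psi).
\end{equation}
By Lemma~\ref{lem:reduce}, the estimator $f_p=\Psi_p^{1/2}$ therefore has
$\Delta_{p,O}\to\rho(\boldsymbol\psi U^\top,\boldsymbol\psi)$ almost surely, for
every $O$. In view of Theorem~\ref{thm:exact}, it remains to prove
\begin{equation}\label{eq:goal}
  \PP\bigl(\rho(\boldsymbol\psi U^\top,\boldsymbol\psi)\le\epsilon\pmin\bigr)
  \ge c_q\Pi(\epsilon).
\end{equation}

Write $M^\top M/n=\Lambda\Theta\Lambda=U\diag(\ell_i)U^\top$. By
\eqref{eq:signinv}, the event in \eqref{eq:goal} does not depend on the column
signs of $U$. Its probability is thus the integral over the event of
\begin{equation}\label{eq:weyl}
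  c_q\,n^{q(q+1)/4}\prod_i\lambda_i^{-(q+1)}\;w_n(G)
  \prod_{i<j}(\ell_i-\ell_j)\;d\ell\,dU,\qquad \ell_1>\dots>\ell_q .
\end{equation}
For a small $c_1>0$ depending only on $q$, restrict the integral to
\begin{gather*}
  \ell_i=\lambda_i^2(1+y_i),\qquad
  2(q-i)\le\sqrt n\,y_i/c_1\le2(q-i)+1,\\
  U^\top=e^A,\qquad A\in\so,\qquad
  |A_{ij}|\le c_1\min\{r_i,\gamma_{ij}^{-1}\}\quad(i<j).
\end{gather*}
This region has measure at least
$c_qn^{-q/2}\prod_i\lambda_i^2\prod_{i<j}\min\{r_i,\gamma_{ij}^{-1}\}$. If $c_1$
is small enough, three facts hold on it.

First, $\bar\psi_i\le\psi_i\le2\bar\psi_i$. Since $\bar\psi_i$ decreases in $i$,
every entry of $\boldsymbol\psi A$ is at most $2c_1\epsilon\bar\psi_q$ in
absolute value. By \eqref{eq:exp},
$\|\boldsymbol\psi(U^\top-I)\|\le2qc_1\epsilon\bar\psi_q\le\epsilon\pmin$. So
the region lies in the event.

Second, $\Theta=\Phi^\top\diag(1+y_i)\Phi$ with $\Phi=\Lambda e^A\Lambda^{-1}$.
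Here $|A|_\gamma\le q^2c_1$ and $0\le y_i\le2qc_1/\sqrt n$.
Lemma~\ref{lem:gamma} gives $\|G\|\le1/2$, so $w_n(G)\ge c_q$ by
Lemma~\ref{lem:wishart}.

Third, for $i<j$,
\[
  \ell_i-\ell_j=(\lambda_i^2-\lambda_j^2)(1+y_j)+\lambda_i^2(y_i-y_j)
  \ge\lambda_i^2-\lambda_j^2+\frac{c_1\lambda_i\lambda_j}{\sqrt n}
  \ge\frac{c_1\lambda_i\lambda_j\gamma_{ij}}{\sqrt n}.
\]
Hence
$\prod_{i<j}(\ell_i-\ell_j)\ge
c_qn^{-d/2}\prod_i\lambda_i^{q-1}\prod_{i<j}\gamma_{ij}$.

Insert these bounds in \eqref{eq:weyl}. The powers of each $\lambda_i$ cancel.
So do the powers of $n$, because $q(q+1)/4=d/2+q/2$. What remains is
$c_q\Pi(\epsilon)$, which proves \eqref{eq:goal}. \qed

\end{document}
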